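# An elementary proof of the Sobolev-type upper bound for approximation by plane waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation of functions of $d$ variables, $d$ odd, by linear combinations of characteristic functions of half-spaces is considered. Kainen, Kůrková and Vogt proved that a smooth decaying function has variation with respect to half-spaces at most $k_d$ times the largest $\mathcal L_1$-norm of its partial derivatives of order $d$, with $k_d$ exponentially small. A short self-contained proof is given, with the same constant and weaker hypotheses. The underlying integral formula is obtained from one average over the orthogonal group and $(d+1)/2$ applications of the fundamental theorem of calculus. Finite sums are then obtained by rounding the parameters of the half-spaces. The rate $n^{-1/2}$ and the bound $2d$ for the Gaussian follow.

**Keywords:** Heaviside plane waves, variation with respect to half-spaces, Sobolev seminorm, integral representation, spherical means, neural networks.

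## 1 Introduction

A function written as an integral of simple units can be approximated by a sum of $n$ of them, with an error controlled by the $\mathcal L_1$-norm of the weight. This is the principle behind the Maurey–Jones–Barron theorem [13, 5, 2]. To use it in high dimension, one must know how the size of the weight depends on the smoothness of the function and on the number $d$ of variables.

When the units are characteristic functions of half-spaces, the relevant norm is Barron's *variation with respect to half-spaces* [1]. For $d$ odd and $f$ smooth and polynomially vanishing at infinity, Kainen, Kůrková and Vogt [7] proved that

$$\|f\|_{H_d(\mathbb R^d),\sup}\le k_d\max_{|\alpha|=d}\|D^\alpha f\|_{\mathcal L_1},\qquad k_d=\frac{2^{1-d}\pi^{1-d/2}d^{d/2}}{\Gamma(d/2)}. \tag{1.1}$$

A version with a different decay condition appeared in [8].

Their proof has two substantial parts. The first is an integral formula, which they quote. It was obtained for compactly supported functions in [10] and for decaying functions in [9], where Green's functions for iterated Laplacians are used; see also Ito [4]. The second is the uniform approximation of the integral by finite sums, by means of a tessellation of the parameter space.

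The formula is a form of Radon inversion. The shortest earlier route we know to bounds of this kind derives the inversion formula for Schwartz functions from Fourier inversion and the slice theorem, and then applies a density argument. Mao, Siegel and Xu [11] take this route for $\mathcal L_2$-Sobolev spaces, and Ongie et al. [12] use Radon inversion for an $\mathcal L_1$-Sobolev bound for rectified linear units. For (1.1), a uniform approximation step on all of $\mathbb R^d$ must still be added.

In this paper we prove (1.1) directly, with no Fourier transform, Green's function, density argument or tessellation. The reduction to radial functions is the mean value method of Funk, Radon and Helgason. The closest earlier result is Helgason's inversion formula for planes of even dimension [3, Theorem 4.1(i)], treated in detail by Rubin [15]. From it we also take the comparison of derivatives in $t$ and in $t^2$ at zero. That method first integrates $f$ over hyperplanes and then solves an Abel equation. We differentiate first, and an integral which can be evaluated at once replaces the Abel equation. The uniform approximation step is an instance of the principle, studied by Ranga Rao [14], that weak convergence to an absolutely continuous measure is uniform over half-spaces. We prove the case needed in a few lines.

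The paper is organized as follows. Section 2 fixes notation and recalls Maurey's argument. Section 3 bounds variation by the $\mathcal L_1$-norm of a weight function. Section 4 constructs the weight function and completes the proof of (1.1). Section 5 recovers the estimates of [7] involving total variation and the Gaussian, and Section 6 discusses hypotheses and constants.

## 2 Rates of approximation by Heaviside plane waves

For a subset $G$ of a normed linear space, $\operatorname{span}_nG$ consists of the linear combinations of at most $n$ elements of $G$. The *$G$-variation* of $f$ is

$$\|f\|_G=\inf\{c>0: f/c\in\operatorname{cl}\operatorname{conv}(G\cup-G)\}.$$

We write $\lambda$ for Lebesgue measure and $de$ for surface measure on the unit sphere $S^{d-1}$, of total mass $\omega_d=2\pi^{d/2}/\Gamma(d/2)$. The cylinder $P=S^{d-1}\times\mathbb R\subset\mathbb R^{d+1}$ carries the measure $dp=de\,db$. Let $\vartheta$ be the characteristic function of $[0,\infty)$, and put

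$$\vartheta_p(x)=\vartheta(e\cdot x+b),\qquad p=(e,b)\in P.$$

The restrictions of these functions to $\Omega\subseteq\mathbb R^d$ form the set $H_d(\Omega)$. Variation with respect to this set is denoted by $\|\cdot\|_{H_d(\Omega),\sup}$ or $\|\cdot\|_{H_d(\Omega),\mathcal L_2}$, according to the norm in which the closure is taken.

We call $w\in\mathcal L_1(P)$ a *weight function* for $f$ if

$$f(x)=\int_P w(p)\,\vartheta_p(x)\,dp\qquad\text{for every }x\in\mathbb R^d.$$

The following case of the Maurey–Jones–Barron theorem is included with its usual proof.

**Theorem 2.1** *If $w$ is a weight function for $f$ and $0<\lambda(\Omega)<\infty$, then for every $n\ge1$*

$$\|f-\operatorname{span}_nH_d(\Omega)\|_{\mathcal L_2(\Omega)}\le\|w\|_{\mathcal L_1}\sqrt{\lambda(\Omega)/n}.$$

**Proof.** We may assume $V=\|w\|_{\mathcal L_1}>0$. Draw $p_1,\dots,p_n$ independently with density $|w|/V$, and let $g=\frac Vn\sum_i\operatorname{sgn}(w(p_i))\,\vartheta_{p_i}$. For each $x$, $g(x)$ has mean $f(x)$ and variance at most $V^2/n$. So the expectation of $\|f-g\|^2_{\mathcal L_2(\Omega)}$ is at most $V^2\lambda(\Omega)/n$, and some outcome satisfies this bound. □

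## 3 An upper bound on variation with respect to half-spaces

The next theorem is [7, Theorem 3.3] without the assumption that $w$ is continuous.

**Theorem 3.1** *If $d\ge1$ and $w$ is a weight function for $f$, then $\|f\|_{H_d(\mathbb R^d),\sup}\le\|w\|_{\mathcal L_1}$.*

**Proof.** Fix a dense sequence in $P$. Let $q_n(p)$ be the point nearest to $p$ among its first $n$ terms, taking the earliest in case of a tie. Then $q_n(p)\to p$ for every $p$. The function

$$f_n(x)=\int_Pw(p)\,\vartheta_{q_n(p)}(x)\,dp$$

is a finite linear combination of elements of $H_d(\mathbb R^d)$, and the absolute values of its coefficients sum to at most $\|w\|_{\mathcal L_1}$. So it suffices to show that $f_n\to f$ uniformly.

If not, there are $\varepsilon>0$ and points $x_n$ with $|f_n(x_n)-f(x_n)|\ge\varepsilon$ along a subsequence. Along a further subsequence, the unit vectors $z_n=(x_n,1)/\|(x_n,1)\|$ converge to some $z\in S^d$. Since $\vartheta$ is unchanged by positive scaling of its argument,

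$$f_n(x_n)-f(x_n)=\int_Pw(p)\big[\vartheta(q_n(p)\cdot z_n)-\vartheta(p\cdot z_n)\big]\,dp .$$

Both arguments of $\vartheta$ tend to $p\cdot z$, so the bracket is eventually zero whenever $p\cdot z\ne0$. The remaining $p$ form a null set: if $z_{d+1}\neq0$, the equation $p\cdot z=0$ determines $b$ from $e$, and otherwise it confines $e$ to an equator (empty for $d=1$). By dominated convergence the integral tends to zero, a contradiction. □

When $0<\lambda(\Omega)<\infty$, uniform convergence implies convergence in $\mathcal L_2(\Omega)$, so the same bound holds for $\|f|_\Omega\|_{H_d(\Omega),\mathcal L_2}$.

## 4 A weight function and its $\mathcal L_1$-norm

From now on $d=2m+1$ with $m\ge0$. We call $f\in\mathcal C^d(\mathbb R^d)$ *admissible* if $D^\alpha f$ tends to zero at infinity for $0\le|\alpha|<d$ and

$$\|f\|_{d,1,\infty}=\max_{|\alpha|=d}\|D^\alpha f\|_{\mathcal L_1(\mathbb R^d)}<\infty .$$

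The *polynomially vanishing* functions of [7] are those $f\in\mathcal C^{d+1}(\mathbb R^d)$ such that, for some $\varepsilon>0$, $D^\alpha f(x)=o(\|x\|^{-|\alpha|-\varepsilon})$ at infinity whenever $|\alpha|\le d+1$. They are admissible, because $\|x\|^{-d-\varepsilon}$ is integrable at infinity.

Let $D_e=e\cdot\nabla$ for $e\in S^{d-1}$. As in [7], the multinomial theorem and the Cauchy–Schwarz inequality give

$$\|D_e^df\|_{\mathcal L_1}\le\Big(\sum_{i=1}^d|e_i|\Big)^d\|f\|_{d,1,\infty}\le d^{d/2}\|f\|_{d,1,\infty}. \tag{4.1}$$

Put

$$a_d=\tfrac12(-1)^m(2\pi)^{1-d},\qquad c_d=(-\pi)^m\frac{(2m)!}{m!}.$$

Since $\omega_d=2(4\pi)^m\,m!/(2m)!$, we have $a_d\,\omega_d\,c_d=1$.

We first integrate the $d$-th derivative of a radial function over a single half-space. Here $\partial_1$ denotes differentiation in the first variable.

**Lemma 4.1** *If $F$ is admissible and radial, then*

$$\int_{y_1\le0}\partial_1^dF(y)\,dy=c_d\,F(0).$$

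**Proof.** For $m=0$ this is the fundamental theorem of calculus, so let $m\geq1$. Write $y=(t,z)\in\mathbb R\times\mathbb R^{2m}$ and $F(t,z)=g(\|z\|^2+t^2)$, where $g(s)=F(\sqrt s,0)$ is continuous on $[0,\infty)$ and of class $\mathcal C^d$ on $(0,\infty)$. For $z\ne0$, comparison of the Taylor coefficients of $t^{2j}$ at $t=0$ gives

$$\partial_1^{2j}F(0,z)=\frac{(2j)!}{j!}\,g^{(j)}(\|z\|^2),\qquad 0\le j\le m.$$

In particular, $g,g',\dots,g^{(m)}$ tend to zero at infinity. Integrating in $t$, we get

$$\int_{y_1\le0}\partial_1^dF(y)\,dy=\int_{\mathbb R^{2m}}\partial_1^{2m}F(0,z)\,dz=\frac{(2m)!}{m!}\int_{\mathbb R^{2m}}g^{(m)}(\|z\|^2)\,dz .$$

Now integrate out the coordinates of $z$ two at a time. For $j=m,\dots,1$, let $s$ be the sum of the squares of the $2j-2$ coordinates which remain. In planar polar coordinates,

$$\int_{\mathbb R^2}g^{(j)}(s+\|v\|^2)\,dv=\pi\int_s^\infty g^{(j)}(r)\,dr=-\pi\,g^{(j-1)}(s).$$

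As $\partial_1^dF\in\mathcal L_1$, Fubini's theorem gives absolute convergence at each step for almost all values of the remaining coordinates. We have $s>0$ almost everywhere, except at the last step, where $s=0$ and continuity of $g$ suffices. The $m$ steps yield $(-\pi)^mg(0)$, and $g(0)=F(0)$. □

For admissible $f$, let $H_{e,b}=\{y:e\cdot y+b=0\}$ and

$$w_f(e,b)=a_d\int_{H_{e,b}}D_e^df(y)\,d_Hy,$$

where $d_Hy$ is Lebesgue measure on the hyperplane. This is the weight used in [7]. Apply Fubini's theorem in orthonormal coordinates with first axis $e$, chosen measurably in $e$. It shows that $w_f$ is defined almost everywhere and measurable, and that

$$\int_{\mathbb R}|w_f(e,b)|\,db\le|a_d|\,\|D_e^df\|_{\mathcal L_1}. \tag{4.2}$$

By (4.1), $w_f\in\mathcal L_1(P)$.

**Theorem 4.2** *If $d$ is odd and $f$ is admissible, then $w_f$ is a weight function for $f$.*

**Proof.** Fix $x$. With $dQ$ the invariant probability measure on the orthogonal group $O(d)$, put

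$$F(y)=\int_{O(d)}f(x+Qy)\,dQ .$$

Then $F$ is radial and $F(0)=f(x)$. Since $O(d)$ is compact, we may differentiate $d$ times under the integral. Thus each partial derivative of $F$ is an average of linear combinations, with bounded coefficients, of partial derivatives of $f$ of the same order at $x+Qy$. The map $y\mapsto x+Qy$ preserves $\lambda$, and $\|x+Qy\|\ge\|y\|-\|x\|$. Hence $F$ is admissible.

The first column $e$ of $Q$ is uniformly distributed on $S^{d-1}$, and $\partial_1^d[f(x+Qy)]=(D_e^df)(x+Qy)$. The map $y\mapsto u=x+Qy$ carries $\{y_1\le0\}$ onto $\{e\cdot u\le e\cdot x\}$. So Lemma 4.1 and Fubini's theorem, which applies by (4.1), give

$$c_d\,f(x)=\frac1{\omega_d}\int_{S^{d-1}}\int_{e\cdot u\le e\cdot x}D_e^df(u)\,du\,de .$$

The inner half-space is the union of the hyperplanes $H_{e,b}$ with $e\cdot x+b\ge0$. Slicing along them and using $a_d\omega_dc_d=1$, we obtain $f(x)=\int_Pw_f(p)\vartheta_p(x)\,dp$. □

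We can now prove (1.1).

**Theorem 4.3** *If $d$ is odd and $f$ is admissible, in particular if $f$ is polynomially vanishing, then*

$$\|f\|_{H_d(\mathbb R^d),\sup}\le\|w_f\|_{\mathcal L_1}\le k_d\,\|f\|_{d,1,\infty},\qquad k_d=|a_d|\,\omega_d\,d^{d/2}.$$

**Proof.** The first inequality follows from Theorems 3.1 and 4.2. For the second, insert (4.1) into (4.2) and integrate over $S^{d-1}$. □

This $k_d$ is the constant in (1.1). By Stirling's formula, $k_d\sim(\pi d)^{1/2}(\mathrm e/2\pi)^{d/2}$, where $\mathrm e=\exp(1)$. Theorem 2.1 now gives the rate of approximation.

**Corollary 4.4** *If $d$ is odd, $f$ is admissible and $0<\lambda(\Omega)<\infty$, then for every $n\ge1$*

$$\|f-\operatorname{span}_nH_d(\Omega)\|_{\mathcal L_2(\Omega)}\le\frac{k_d\,\|f\|_{d,1,\infty}\,\lambda(\Omega)^{1/2}}{\sqrt n}.$$

## 5 Total variation and the Gaussian

The two further estimates of [7] follow quickly. Let $T(h)$ be the total variation on $\mathbb R$ of a function $h$, and let $\phi_{f,e}(b)=\int_{H_{e,b}}D_e^{d-1}f(y)\,d_Hy$.

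**Corollary 5.1** *If $d$ is odd and $f$ is admissible, then*

$$\|f\|_{H_d(\mathbb R^d),\sup}\le|a_d|\int_{S^{d-1}}T(\phi_{f,e})\,de .$$

**Proof.** Integration along lines parallel to $e$ gives

$$a_d\,\phi_{f,e}(b)=a_d\int_{e\cdot y\le-b}D_e^df(y)\,dy=\int_b^\infty w_f(e,s)\,ds.$$

Hence $|a_d|\,T(\phi_{f,e})=\int_{\mathbb R}|w_f(e,s)|\,ds$, and Theorem 4.3 applies. □

**Corollary 5.2** *If $d$ is odd and $\gamma_d(x)=\exp(-\|x\|^2)$, then $\|\gamma_d\|_{H_d(\mathbb R^d),\sup}\le2d$.*

**Proof.** Put $h=\gamma_1^{(2m)}$ and $M=|h(0)|=(2m)!/m!$. Then $\phi_{\gamma_d,e}=\pi^mh$, so the bound in Corollary 5.1 equals $T(h)/M$. Differentiating the identity

$$\gamma_1(t)=\pi^{-1/2}\int_{\mathbb R}\exp(-s^2)\cos(2st)\,ds$$

$2m$ times shows that $|h|\le M$. The function $h'$ is $\gamma_1$ times a polynomial of degree $d$, so its real zeros cut the line into two rays and at most $d-1$ bounded intervals. On each of these $h$ is monotone, and $h$ vanishes at infinity. Thus $T(h)\le2M+2M(d-1)=2dM$. □

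## 6 Discussion

The proof of Theorem 4.3 consists of Theorem 3.1, Lemma 4.1, Theorem 4.2 and the inequalities (4.1) and (4.2). It uses $d$ derivatives instead of $d+1$, and no rate of decay. It does not need the continuity of $w_f$, on which the tessellation in [7] depends.

No density argument is needed because $f$ itself is never integrated over a hyperplane. The distinction matters even within the class of [7]. For $d\ge3$, the function $(1+\|x\|^2)^{-1/2}$ is polynomially vanishing, but its integral over every hyperplane is infinite. So the inversion formulas of [3, 11, 15] do not apply to it as stated.

Corollary 4.4 differs in two respects from the wording of [7, Corollary 4.3], and in both it agrees with the journal version [8]. First, the factor $\lambda(\Omega)^{1/2}$ is omitted in [7], while the rate in [8] is stated for $\lambda(\Omega)=1$. The factor is necessary: replacing $f$ and $\Omega$ by $f(\cdot/t)$ and $t\Omega$ preserves the seminorm and multiplies the error by $t^{d/2}$.

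Second, the asymptotic expression printed in [7] for the same $k_d$ has $(4\pi/d)^{1/2}$ in place of $(\pi d)^{1/2}$. The estimates hold even with a constant of that smaller order. Indeed, by the first inequality in (4.1), $k_d$ may be replaced by

$$\kappa_d=|a_d|\int_{S^{d-1}}\Big(\sum_i|e_i|\Big)^dde=|a_d|\,\omega_d\,\frac{\mathbb E\big(\sum_i|Z_i|\big)^d}{\mathbb E\|Z\|^d},$$

where $Z$ is a standard Gaussian vector in $\mathbb R^d$. Let $\Phi$ be the standard normal distribution function. We have $t^d\le(d/\mathrm e)^d\exp(t)$ for $t\geq 0$, and $\mathbb E\exp|Z_1|=2\sqrt{\mathrm e}\,\Phi(1)$. So the numerator is at most $(2d\,\Phi(1)/\sqrt{\mathrm e})^d$. The denominator is $2^{d/2}\Gamma(d)/\Gamma(d/2)\sim2^{-1/2}(4d/\mathrm e)^{d/2}$. Hence

$$\kappa_d\le(\sqrt2+o(1))\,\Phi(1)^d\,k_d .$$

Since $\Phi(1)<0.85$, this is exponentially smaller than either asymptotic expression.
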